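\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{Prox}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\dotp}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Exact Optimal Linear Rates of Deterministic Cyclic Splitting:\\
Convex Optimization with the Davis--Yin Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis--Yin splitting minimizes $f+g+h$ using one proximal step on $f$, one on $g$, and one gradient of the smooth function $h$ per iteration. We determine exactly the best dimension-independent linear rate of any deterministic method that makes these three calls in a fixed order. The result covers all parameter classes in which one of the three convex functions is strongly convex and $f$ or $g$ is smooth. A method with constant coefficients that stores four vectors attains the rate. An explicit inequality decides when it equals the triple momentum rate, in which case splitting $f$ from $g$ costs nothing. The proof applies to any number of functions. It gives scalar equations for the optimal rates of cyclic incremental gradient methods, for terms with common parameters, and of cyclic proximal methods, for smooth terms whose strong convexity may be subtracted before the proximal step.
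\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:three}
\underset{x\in\cH}{\mbox{minimize}}\quad f(x)+g(x)+h(x)
\end{equation}
on a real Hilbert space $\cH$. The three convex functions have known strong convexity parameters $\mu_f,\mu_g,\mu_h$ and smoothness parameters $L_f,L_g,L_h$, with $L_h<\infty$. One iteration of Davis--Yin splitting (DYS) \cite{DY} evaluates $\prox_{\alpha g}$, then $\nabla h$, then $\prox_{\alpha f}$.

Yi and Ryu \cite{YR} bounded the contraction factor of DYS on this six-parameter class using scaled relative graphs (SRG). To do so, they replaced each class of subdifferentials with the class of all operators whose SRG lies in the same disk. They also compared their factors with that of a method that treats $f+g$ as one function. Their work raises three questions. How fast can \emph{any} method be with the three calls that DYS makes? What is the cost of accessing $f$ and $g$ separately? And what is lost by replacing subdifferentials with general operators?

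We answer these questions for deterministic methods with a fixed order of calls, assuming $\mu_f+\mu_g+\mu_h>0$ and $\min\{L_f,L_g\}<\infty$. Theorem~\ref{thm:dys} identifies the optimal rate through two scalar inequalities and gives the exact region in which separate access costs nothing. The lower bound, proved in infinite dimension, allows unlimited memory, nonlinear updates, function values, and adaptive stepsizes. The upper bound uses only the SRGs of $\partial f$ and $\partial g$, so the enlargement in \cite{YR} loses nothing for these two terms; for $h$ we use function values in the analysis. Theorems~\ref{thm:many} and~\ref{thm:general} treat sums of any number of functions.

\subsection{Prior works}
Analytic linear rates for DYS appear in \cite{DY,CR,LYR,YR}; the last two build on the SRG of Ryu, Hannah, and Yin \cite{RHY}. Semidefinite programs compute tight contraction factors for a given splitting \cite{RTBG}, search for Lyapunov functions \cite{UBTG}, and tune families of resolvent splittings \cite{BB}. These results concern specified methods or families of methods.

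Optimality among all methods is understood exactly when there is one gradient oracle and at most one proximal oracle. For a single smooth strongly convex function, the triple momentum method of Van Scoy, Freeman, and Lynch \cite{VFL} has rate $1-\sqrt{\mu/L}$. Drori and Taylor \cite{DT} proved the matching lower bound, and the method ITEM \cite{TD} is optimal at every horizon. Upadhyaya, Thomsen, Dieuleveut, and Taylor \cite{UTDT} extended both methods to $g+h$. For $f+g$, Brice\~no-Arias and Rold\'an \cite{BR} found the optimal parameters and tight factor of a modified Peaceman--Rachford splitting.

For three functions, Sadiev, Condat, and Richt\'arik \cite{SCR} give accelerated methods, also allowing a linear operator, that match known lower bounds up to constants and logarithms. For finite sums, Woodworth and Srebro \cite{WS} determine the complexity to a similar precision. A constant factor in the iteration count changes the linear rate, so such bounds do not identify it. We know of no earlier determination of the optimal rate for \eqref{eq:three}.

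Our proofs use several known ideas. The inequality for gradient calls is the weighted off-by-one inequality of Lessard, Recht, and Packard \cite{LRP}, which also underlies \cite{VFL}. Reading an accelerated gradient step as a kind of proximal step goes back at least to Lan and Zhou \cite{LZ}. Scherer and Ebenbauer \cite{SE} cast the design of gradient methods as a convex problem. Our hard functions are modeled on those of \cite{DT}, and we embed them by the resisting oracle argument of Nemirovski and Yudin \cite{NY}. The new step is a small system of matrix inequalities with two properties: a solution yields a splitting method, and a certificate of infeasibility yields convex functions that are hard for every deterministic cyclic method.

\subsection{Preliminaries}

\paragraph{Function classes}
For $0\le\mu<L\le\infty$, let $\cF_{\mu,L}$ be the class of closed proper convex functions that are $\mu$-strongly convex and $L$-smooth. The values $\mu=0$ and $L=\infty$ impose no condition. We consider the minimization of $f_1+\dots+f_n$ with $f_i\in\cF_{\mu_i,L_i}$, and assume throughout that
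\begin{equation}\label{eq:standing}
n\ge2,\qquad \mu:=\mu_1+\dots+\mu_n>0,\qquad L_i=\infty\text{ for at most one }i.
\end{equation}
Put
\[
\kappa_i=\frac{L_i-\mu_i}{\mu},\qquad \beta_i=\frac1{\kappa_i},\qquad
\varphi_i=\frac1\mu\Big(f_i-\frac{\mu_i}2\norm{\cdot}^2\Big)\in\cF_{0,\kappa_i},
\]
with the conventions $1/\infty=0$ and $\infty\cdot0=0$. The problem is then to minimize $\frac12\norm{x}^2+\sum_i\varphi_i(x)$.

\paragraph{Solutions}
By \eqref{eq:standing}, there is a unique minimizer $x^\star$, and there are unique $p_i^\star\in\partial\varphi_i(x^\star)$ with $x^\star=-\sum_ip_i^\star$. We measure the size of the solution by $R=\max_i\norm{p_i^\star}$. The matrix
\[
M=\diag(\beta_1,\dots,\beta_n)+\mathbf 1\mathbf 1^\top
\]
is positive definite, since at most one $\beta_i$ vanishes. Matrices act on $\cH^n$ blockwise. We write $q_i^\star=x^\star-\beta_ip_i^\star=-(Mp^\star)_i$.

\paragraph{Cyclic methods}
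Fix a set $G\subseteq\{i\mid L_i<\infty\}$. A \emph{cyclic method} is a deterministic procedure that calls the indices $1,\dots,n$, in this order, in each round. At a call to $i$ it chooses $y\in\cH$.
\begin{itemize}
\item If $i\in G$, it receives $\nabla\varphi_i(y)$ and $\varphi_i(y)$.
\item If $i\notin G$, it also chooses $\eta>0$, and receives $x=\prox_{\eta\varphi_i}(y)$ and $\varphi_i(x)$.
\end{itemize}
After round $k$ it outputs a point $x^k$. All choices may depend arbitrarily on the class parameters and on earlier answers.

For $\alpha>0$ we have
\[
\prox_{\alpha f_i}\big((1+\alpha\mu_i)y\big)=\prox_{\eta\varphi_i}(y),\qquad \eta=\frac{\alpha\mu}{1+\alpha\mu_i}.
\]
Thus the proximal operators of $f_i$ are exactly the calls with $\eta\mu_i<\mu$. We refer to these as \emph{ordinary} calls. Every call with $\eta<1$ is ordinary.

\paragraph{Optimal rates}
We say that $\rho_\star\in(0,1)$ is the \emph{optimal rate} if the following hold for some $C$ depending only on the class parameters and $G$.
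\begin{itemize}
\item[(U)] Some cyclic method satisfies $\norm{x^k-x^\star}\le CR\rho_\star^k$ for all $k\ge1$, on every problem in the class and every Hilbert space.
\item[(L)] If $\dim\cH=\infty$, then for every cyclic method there is a problem in the class with $\norm{x^\star}=1$ and $R\le C$ on which $\norm{x^k-x^\star}\ge\rho_\star^k$ for all $k\ge1$.
\end{itemize}

\paragraph{Elementary inequalities}
We write $Q\succeq0$ if the real quadratic form $Q$ is nonnegative. Such a form remains nonnegative when its arguments are vectors in $\cH$ and products are read as inner products.

\begin{fact}[{\cite[Theorem 2.1.5]{N}}]\label{fact:smooth}
If $\varphi\in\cF_{0,\kappa}$ with $\kappa<\infty$, then for all $x,x'$,
\[
\frac1{2\kappa}\norm{\nabla\varphi(x')-\nabla\varphi(x)}^2
\le\varphi(x')-\varphi(x)-\dotp{\nabla\varphi(x),x'-x}\le\frac\kappa2\norm{x'-x}^2 .
\]
In particular, $\nabla\varphi$ is $\kappa^{-1}$-cocoercive and $x\mapsto x-\kappa^{-1}\nabla\varphi(x)$ is nonexpansive.
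\end{fact}

\begin{fact}\label{fact:lagrange}
For finitely many $\kappa_j\in(0,\infty)$ and $\theta_j\in\R$, let $K=\sum_j\kappa_j$ and $V=\sum_{j<l}\kappa_j\kappa_l\sinh^2(\theta_j-\theta_l)$. Then
\[
\Big(\sum_j\kappa_je^{2\theta_j}\Big)\Big(\sum_j\kappa_je^{-2\theta_j}\Big)=K^2+4V,
\]
and $\min_m\sum_j\kappa_j\sinh^2(\theta_j-m)\le1$ if and only if $V\le1+K$.
\end{fact}
\begin{proof}
The identity follows by expansion. By the arithmetic--geometric mean inequality, the minimum equals $\frac12(\sqrt{K^2+4V}-K)$.
\end{proof}

\section{Optimal rates of cyclic splitting for convex optimization problems}
Throughout, $\rho=e^{-\tau}\in(0,1)$ and
\[
\psi(u)=\frac{(1-\rho)^2}{\rho(2-\rho)}+\frac{4\sinh^2u}{\rho(4-\rho^2)}.
\]

\begin{theorem}\label{thm:dys}
Consider \eqref{eq:three} under \eqref{eq:standing}, with $L_h<\infty$. Suppose $h$ is accessed by gradient calls and $f,g$ by proximal calls, in any fixed order. The optimal rate $\rho_\star$ is the smallest $\rho$ for which there are $a_f,a_g,a_h,m\in\R$ with
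\begin{gather}
\kappa_f\sinh^2a_f+\kappa_g\sinh^2a_g+\kappa_h\psi(a_h)\le1,\label{eq:I}\\
\kappa_f\sinh^2\big(a_f-m+\tfrac\tau2\big)+\kappa_g\sinh^2\big(a_g-m-\tfrac\tau2\big)+\kappa_h\sinh^2(a_h-m)\le1.\label{eq:II}
\end{gather}
It is attained by method \eqref{eq:method} below, with four stored vectors and only ordinary proximal calls. Moreover,
\[
\rho_\star\ge\rho_h:=1-\frac1{\sqrt{1+\kappa_h}},
\]
with equality if and only if
\begin{equation}\label{eq:free}
\Big(\frac1{\rho_h}-\rho_h\Big)^2\le(2+\rho_h)\Big(\frac1{\kappa_f}+\frac1{\kappa_g}\Big)+\frac{4(1+\kappa_h)}{\kappa_f\kappa_g}.
\end{equation}
\end{theorem}

For fixed $\rho$, conditions \eqref{eq:I} and \eqref{eq:II} are convex in the four unknowns. The theorem shows that $\rho_\star\to1$ if $\kappa_h\to\infty$ or if $\min\{\kappa_f,\kappa_g\}\to\infty$. Hence, by inclusion of classes, no rate below $1$ can be guaranteed when $\mu=0$ or $L_f=L_g=\infty$.

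\begin{theorem}\label{thm:many}
Assume \eqref{eq:standing} with all $L_i$ finite, and let $K=\sum_i\kappa_i$.
\begin{enumerate}
\item[(a)] If all calls are proximal, the optimal rate is $e^{-\tau}$, where $\tau$ is the unique positive solution of
\begin{equation}\label{eq:prox}
\sum_{i=1}^n\arsinh\Big(\frac{\kappa_i\sinh\tau}{2+K}\Big)=\tau.
\end{equation}
If the pairs $(\mu_i,L_i)$ are all equal, ordinary calls suffice to attain it.
\item[(b)] If all calls are gradient calls and the pairs $(\mu_i,L_i)$ are all equal, the optimal rate is the unique $\rho=e^{-\tau}\in(0,1)$ with
\begin{equation}\label{eq:grad}
\frac{(1-\rho)^2}{\rho(2-\rho)}+\sum_{j=1}^{n-1}\sinh^2\Big(\frac\tau2-\frac{j\tau}n\Big)=\frac nK.
\end{equation}
\end{enumerate}
\end{theorem}

Both theorems follow from a characterization valid for every $G$. For $\lambda\in\R^n$, define
\[
Q_\lambda(w)=\sum_{j=1}^n\lambda_j\dotp{w_j,(Mw)_j}.
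\]
Let $\lambda^i$ be $\lambda$ with its first $i$ entries multiplied by $\rho^{-2}$, so that $\lambda^0=\lambda$ and $\lambda^n=\rho^{-2}\lambda$. Put $\delta_i=(\rho^{-2}-1)\lambda_i$. For $s\in\R^n$, define quadratic forms in $n+1$ variables by
\[
\Phi_i(w,d)=Q_{\lambda^{i-1}}(w)+\dotp{w_i-d,\ \delta_i(Mw)_i-s_id},\qquad i=1,\dots,n.
\]
They depend linearly on $(\lambda,s)$. We call $\rho$ \emph{admissible} if $\Phi_1,\dots,\Phi_n\succeq0$ for some nonzero $(\lambda,s)$ in the cone
\[
\cC_\rho=\{(\lambda,s)\mid\lambda\ge0,\ s\ge0,\ s_i\le\rho^{-2}\beta_i\lambda_i\text{ for }i\in G\}.
\]

Our method stores an estimate $z\in\cH^n$ of $p^\star$ and one vector $r_i$ for each $i\in G$. It starts from $z=0$ and $r_i=-\beta_i\nabla\varphi_i(0)$, which costs at most one round. Each later round performs, for $i=1,\dots,n$,
\begin{equation}\label{eq:method}
\begin{aligned}
&y=\eta_iz_i-(z_1+\dots+z_n),\\
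&\text{if }i\notin G:\quad x_i=\prox_{\eta_i\varphi_i}(y),\quad p=(y-x_i)/\eta_i,\\
&\text{if }i\in G:\quad x_i=\epsilon_iy+(1-\epsilon_i)r_i,\quad p=\nabla\varphi_i(x_i),\quad r_i\leftarrow x_i-\beta_ip,\\
&d=p-z_i,\qquad z\leftarrow z+(\xi^i_1d,\dots,\xi^i_nd),
\end{aligned}
\end{equation}
and outputs $x_n$.

\begin{theorem}\label{thm:general}
Under \eqref{eq:standing}, there is a smallest admissible $\rho\in(0,1)$, and it is the optimal rate. Method \eqref{eq:method} attains it with the constants $\eta_i$, $\epsilon_i$, and $\xi^i$ given in \eqref{eq:coeff}.
\end{theorem}

\subsection{\texorpdfstring{Proofs of Theorems~\ref{thm:dys}, \ref{thm:many}, and \ref{thm:general}}{Proofs}}

We begin with some identities. First,
\begin{equation}\label{eq:ends}
\Phi_i(w,w_i)=Q_{\lambda^{i-1}}(w),\qquad\Phi_i(w,0)=Q_{\lambda^i}(w).
\end{equation}
If $\delta_i>0$ and $s_i=\delta_i\gamma$ with $\gamma>0$, then
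\begin{equation}\label{eq:min}
\min_d\Phi_i(w,d)=Q_{\lambda^{i-1}}(w)-\frac{\delta_i}{4\gamma}\norm{(Mw)_i-\gamma w_i}^2.
\end{equation}
Finally, put $\bar d=w_i-d$, $S=\sum_jw_j$, and $T=\sum_{j\ne i}\lambda^i_jw_j+\lambda_i(d+\rho^{-2}\bar d)$. Since $(Mw)_j=\beta_jw_j+S$,
\begin{equation}\label{eq:split}
\Phi_i(w,d)=\sum_{j\ne i}\lambda^i_j\beta_j\norm{w_j}^2+\beta_i\lambda_i\dotp{d+\rho^{-2}\bar d,\ d+\bar d}-s_i\dotp{d,\bar d}+\dotp{S,T}.
\end{equation}

The first lemma shows that a proximal call imposes no condition beyond the nonnegativity of the two forms in \eqref{eq:ends}. It also supplies the stepsize.

\begin{lemma}\label{lem:step}
Let $\lambda>0$, and suppose $Q_{\lambda^{i-1}}\succeq0$ and $Q_{\lambda^i}\succeq0$. Write $\lambda^{i-1}_j=e^{2\theta_j}$ and
\[
b=\Big(\sum_{j\ne i}\kappa_j\Big)^{-1},\qquad
v=b\sum_{\substack{j<l\\ j,l\ne i}}\kappa_j\kappa_l\sinh^2(\theta_j-\theta_l).
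\]
If $\kappa_l=\infty$ for some $l\ne i$, read these as $b=0$ and $v=\sum_{j\ne i,l}\kappa_j\sinh^2(\theta_j-\theta_l)$. Then $1+b-v>0$, and $\Phi_i\succeq0$ for $s_i=\delta_i\gamma$, where
\begin{equation}\label{eq:gamma}
\gamma=\sqrt{\beta_i^2+\frac{b+(1+2b)\beta_i}{1+b-v}}>\beta_i.
\end{equation}
If $v\le\frac12$, then $\gamma<1+\beta_i$.
\end{lemma}

\begin{proof}
Take $w\in\R^n$ and fix $A=w_i$ and $B=(Mw)_i$. This fixes $S=B-\beta_iA$ and $S'=\sum_{j\ne i}w_j=S-A$, and
\[
Q_{\lambda^{i-1}}(w)=\lambda_iAB+\sum_{j\ne i}e^{2\theta_j}(\beta_jw_j^2+Sw_j).
\]
If $b>0$, completing squares shows that the minimum of the last sum, given $S$ and $S'$, is
\[
\frac{(S'+S/(2b))^2}{\sum_{j\ne i}\kappa_je^{-2\theta_j}}-\frac{S^2}4\sum_{j\ne i}\kappa_je^{2\theta_j}
=\omega\,(bS'^2+SS'-vS^2),
\]
where $\omega^{-1}=b\sum_{j\ne i}\kappa_je^{-2\theta_j}$ and we used Fact~\ref{fact:lagrange}. If $\kappa_l=\infty$ with $l\ne i$, eliminating $w_l$ gives the same right-hand side with $\omega=e^{2\theta_l}$.

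Thus the minimum of $Q_{\lambda^{i-1}}$ given $A,B$ is a form $\bar Q=c_1A^2+c_2AB+c_3B^2$ with
\[
c_3=\omega(1+b-v),\qquad c_1=\beta_i^2c_3+\omega\big(b+(1+2b)\beta_i\big).
\]
Both $\bar Q$ and $\bar Q+\delta_iAB$ are nonnegative. So $c_1,c_3\ge0$, and $\Delta=2\sqrt{c_1c_3}$ satisfies $-\Delta\le c_2<c_2+\delta_i\le\Delta$. In particular $c_1,c_3>0$. With $\gamma=\sqrt{c_1/c_3}$,
\[
4\gamma\bar Q=(\Delta+c_2)(B+\gamma A)^2+(\Delta-c_2)(B-\gamma A)^2\ge\delta_i(B-\gamma A)^2.
\]
By \eqref{eq:min}, $\Phi_i\succeq0$. We have $\gamma>\beta_i$ because \eqref{eq:standing} gives $b+\beta_i>0$. Finally, $\gamma<1+\beta_i$ is equivalent to $\beta_i<(1+2\beta_i)(1-v)$, which holds if $v\le\frac12$.
\end{proof}

The second lemma turns the matrix inequalities into scalar ones. For $0\le c<1$, let
\[
\psi_c(u)=\frac{2\sinh^2(\tau/2)\cosh^2u}{1-c}+\frac{2\cosh^2(\tau/2)\sinh^2u}{1+c}.
\]
A direct calculation gives $\psi_{\rho/2}=\psi$.

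\begin{lemma}\label{lem:scalar}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] Write $\lambda_j=e^{2\theta_j}$. Then $Q_\lambda\succeq0$ if and only if $\sum_j\kappa_j\sinh^2(\theta_j-m)\le1$ for some $m\in\R$.
\item[(b)] Let $i\in G$. Write $\lambda^{i-1}_j=e^{2\theta_j}$ and $a=\theta_i+\tau/2$. Then $\Phi_i\succeq0$ for some $s_i\in[0,\rho^{-2}\beta_i\lambda_i]$ if and only if
\[
\sum_{j\ne i}\kappa_j\sinh^2(\theta_j-m)+\kappa_i\psi_c(a-m)\le1
\quad\text{for some }m\in\R,\ c\in[\rho/2,1).
\]
The two parameters are related by $s_i=\beta_ie^{2a}(\rho+\rho^{-1}-2c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W_j=e^{\theta_j}w_j$. In (a), the form is $N+ST$, with $N=\sum_j\beta_jW_j^2$ and $T=\sum_j\lambda_jw_j$.

In (b), the upper bound on $s_i$ means $c\ge\rho/2$, and $c<1$ implies $s_i>0$. Put $X=e^{a-\tau/2}d$ and $Y=e^{a+\tau/2}\bar d$. By \eqref{eq:split}, the form is $N+ST$ with
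\[
N=\sum_{j\ne i}\beta_jW_j^2+\beta_i(X^2+2cXY+Y^2).
\]
At $X=1$, $Y=-1$, and $W_j=0$ for $j\ne i$, we have $ST<0$. Hence $\Phi_i\succeq0$ forces $c<1$, which we now assume.

In both cases we claim that $N+ST\succeq0$ if and only if
\begin{equation}\label{eq:dominate}
N-\tfrac14(e^{-m}T-e^mS)^2\succeq0\quad\text{for some }m.
\end{equation}
Sufficiency follows from $4ST=(e^{-m}T+e^mS)^2-(e^{-m}T-e^mS)^2$. For necessity, suppose first that $N$ is positive definite. Identify linear forms with vectors using the inner product defined by $N$, and choose $m$ so that $e^{-m}T$ and $e^mS$ have equal length. Their sum is then orthogonal to their difference. Evaluating $N+ST$ at the difference shows that its length is at most $2$, which is \eqref{eq:dominate}. If instead $\kappa_l=\infty$, take $m=\theta_l$. Then the form in \eqref{eq:dominate} does not involve $w_l$, and we can choose $w_l$ so that $e^{-m}T+e^mS=0$. This proves the claim.

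The linear form $\frac12(e^{-m}T-e^mS)$ has coefficient $\sinh(\theta_j-m)$ on $W_j$. In (b), its coefficients on $X$ and $Y$ are $\sinh(a-m-\tau/2)$ and $\sinh(a-m+\tau/2)$. Condition \eqref{eq:dominate} says that its squared dual norm with respect to $N$ is at most $1$. Diagonalizing the last block of $N$ with $X\pm Y$ gives the stated expressions.
\end{proof}

We prove Theorem~\ref{thm:general} first and then specialize it.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Step 1: the smallest admissible value.}
Suppose $(\lambda,s)$ certifies that $\rho$ is admissible. If $\lambda=0$, then $\Phi_i=s_id(d-w_i)$, which forces $s=0$. So $\lambda\ne0$. By \eqref{eq:ends}, $Q_\lambda\succeq0$, and its $2\times2$ minors give
\[
(\lambda_j+\lambda_l)^2\le4(1+\beta_j)(1+\beta_l)\lambda_j\lambda_l .
\]
Hence $\lambda>0$, and the ratios of its entries are bounded in terms of $\beta$. The same holds for $\lambda^1$, so admissible values are bounded away from $0$. Also $s_i>0$, since otherwise $\Phi_i$ would be a nonconstant affine function of $d$ for some $w$.

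At $\rho=1$ and $\lambda=\mathbf 1$, the form $\Phi_i=w^\top Mw+s_id(d-w_i)$ is positive definite for small $s_i>0$. So values of $\rho$ slightly below $1$ are admissible. Normalizing $\sum_i(\lambda_i+s_i)=1$ and using compactness, we obtain a smallest admissible value. We denote it by $\rho$ for the rest of this proof.

\medskip\noindent\emph{Step 2: the coefficients.}
Fix a certificate $(\lambda,s)$ and write $s_i=\delta_i\gamma_i$. For $i\notin G$, replace $\gamma_i$ with the value \eqref{eq:gamma}. For $i\in G$ we have $\gamma_i\le\beta_i/(1-\rho^2)$; if $\gamma_i<\beta_i$, replace it with $\beta_i$. This preserves $\Phi_i\succeq0$, because $\Phi_i$ is affine in $\gamma_i$ and $\beta_i$ lies between the old value and \eqref{eq:gamma}. Set
\begin{equation}\label{eq:coeff}
\eta_i=\gamma_i-\beta_i,\qquad
\epsilon_i=\frac{\beta_i}{\gamma_i}\in[1-\rho^2,1]\quad(i\in G),\qquad
\xi^i\in\operatorname*{argmin}_{\xi\in\R^n}\Phi_i(\xi,1).
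\end{equation}
A nonnegative quadratic function attains its minimum, so $\xi^i$ exists. It is any solution of $(\Lambda M+M\Lambda)\xi=\delta_i(M+\gamma_iI)\mathbf e_i$, where $\Lambda=\diag(\lambda^i)$ and $\mathbf e_i$ is the $i$th unit vector. Completing the square gives
\begin{equation}\label{eq:square}
\Phi_i(w,d)=Q_{\lambda^i}(w-\xi^id)+\Phi_i(\xi^i,1)\norm d^2\ge Q_{\lambda^i}(w-\xi^id).
\end{equation}

\medskip\noindent\emph{Step 3: the upper bound.}
Consider a call to $i$ in \eqref{eq:method}. Put $w=p^\star-z$, $q=y-\gamma_ip$, and $y_i^\star=x^\star+\eta_ip_i^\star$. Mark updated quantities with $+$. Then
\[
y-y_i^\star=(Mw)_i-\gamma_iw_i,\qquad p-p_i^\star=d-w_i,\qquad q-q_i^\star=(Mw)_i-\gamma_id,
\]
and $w^+=w-\xi^id$. Therefore \eqref{eq:square} reads
\begin{equation}\label{eq:descent}
Q_{\lambda^i}(w^+)\le Q_{\lambda^{i-1}}(w)-\delta_i\dotp{p-p_i^\star,q-q_i^\star}.
\end{equation}
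If $i\notin G$, then $p\in\partial\varphi_i(x_i^+)$ and $q=x_i^+-\beta_ip$. The last inner product is nonnegative by cocoercivity, or by monotonicity if $\beta_i=0$.

If $i\in G$, define $r(x)=x-\beta_i\nabla\varphi_i(x)$ and
\[
D_i(x)=\varphi_i(x)-\varphi_i(x^\star)-\dotp{p_i^\star,x-x^\star}-\tfrac{\beta_i}2\norm{\nabla\varphi_i(x)-p_i^\star}^2.
\]
Fact~\ref{fact:smooth} gives $0\le D_i(x)\le\frac{\kappa_i}2\norm{x-x^\star}^2$ and
\[
D_i(x')\ge D_i(x)+\dotp{\nabla\varphi_i(x)-p_i^\star,\ r(x')-r(x)}.
\]
Before the call, $r_i=r(x_i)$, where initially $x_i=0$. After it, $r(x_i^+)=\epsilon_iq+(1-\epsilon_i)r_i$. Apply the last inequality with $x=x_i^+$, once with $x'=x_i$ and weight $1-\epsilon_i$, and once with $x'=x^\star$ and weight $\epsilon_i$. Since $r(x^\star)=q_i^\star$, the sum gives
\begin{equation}\label{eq:offbyone}
\epsilon_i\dotp{p-p_i^\star,q-q_i^\star}\ge D_i(x_i^+)-(1-\epsilon_i)D_i(x_i)\ge D_i(x_i^+)-\rho^2D_i(x_i).
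\end{equation}

After the first $i$ calls of a round, define
\[
\cE_i=Q_{\lambda^i}(p^\star-z)+(1-\rho^2)\sum_{j\in G}\frac{\lambda_j^i}{\epsilon_j}D_j(x_j).
\]
By \eqref{eq:descent} and \eqref{eq:offbyone}, $\cE_i\le\cE_{i-1}$. The value of $\cE_0$ in the next round is $\rho^2\cE_n$, and its initial value is $O(R^2)$. So every $\cE_i$ is $O(R^2\rho^{2k})$ in round $k$. By \eqref{eq:min},
\[
\frac{\delta_i}{4\gamma_i}\norm{y-y_i^\star}^2\le Q_{\lambda^{i-1}}(w)\le\cE_{i-1}.
\]
If $i\notin G$, nonexpansiveness gives $\norm{x_i^+-x^\star}\le\norm{y-y_i^\star}$. If $i\in G$, then $x^\star=\epsilon_iy_i^\star+(1-\epsilon_i)r(x^\star)$ and $r$ is nonexpansive, so
\[
\norm{x_i^+-x^\star}\le\norm{y-y_i^\star}+\rho^2\norm{x_i-x^\star}.
\]
As $\rho^2<\rho$, in both cases $\norm{x_i-x^\star}=O(R\rho^k)$. This proves (U).

\medskip\noindent\emph{Step 4: separation.}
Let $0<\rho'<\rho$. The section $\sum_i(\lambda_i+s_i)=1$ of $\cC_{\rho'}$ is compact and convex. Its image under $(\lambda,s)\mapsto(\Phi_1,\dots,\Phi_n)$, formed with $\rho'$, misses the product of the positive semidefinite cones. By separation, there are matrices $Z_i\succeq0$ of total trace $1$ such that $\sum_i\operatorname{tr}(Z_i\Phi_i)\le0$ on $\cC_{\rho'}\supseteq\cC_\rho$.

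Let $\rho'\uparrow\rho$ and pass to a convergent subsequence. Write the limit of $Z_i$ as the Gram matrix of vectors $w^i_1,\dots,w^i_n,d^i\in\R^{n+1}$. These vectors, over all $i$, are not all zero, and
\begin{equation}\label{eq:sep}
\sum_{i=1}^n\Phi_i(w^i,d^i)\le0\qquad\text{for all }(\lambda,s)\in\cC_\rho.
\end{equation}

We claim that $\sum_jw_j^i\ne0$ for some $i$. Suppose not, and take $\lambda=\mathbf 1$ and $s_i=\rho^{-2}\beta_i$. With $S=0$, formula \eqref{eq:split} becomes
\[
\sum_{j\ne i}\lambda_j^i\beta_j\norm{w_j}^2+\beta_i\big(\norm d^2+\dotp{d,\bar d}+\rho^{-2}\norm{\bar d}^2\big),
\]
and the form in parentheses is positive definite. So \eqref{eq:sep} gives $w_j^i=0$ whenever $\beta_j>0$. At most one $\beta_j$ vanishes and the sums are zero, so all $w^i_j$ vanish. Then \eqref{eq:sep} with $s>0$ gives $d^i=0$ for all $i$, a contradiction.

\medskip\noindent\emph{Step 5: the hard functions.}
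Let $\cH_0=E_1\oplus E_2\oplus\cdots$, where each $E_t$ is a copy of $\R^{n+1}$. Let $V_t=E_1\oplus\dots\oplus E_t$ and $V_0=\{0\}$. For $t=kn+i$ with $k\ge0$ and $1\le i\le n$, let $w_j^t$ and $d^t$ be the copies in $E_t$ of $\rho^kw_j^i$ and $\rho^kd^i$. Define
\[
p_j^\star=\sum_{t\ge1}w_j^t,\qquad x^\star=-\sum_jp_j^\star,\qquad q_j^\star=-(Mp^\star)_j.
\]
By Step 4, $x^\star\ne0$, and we rescale all vectors so that $\norm{x^\star}=1$. By construction,
\begin{equation}\label{eq:tail}
\operatorname{dist}(x^\star,V_{kn})=\rho^k.
\end{equation}
For $t\equiv i\pmod n$, put $\hat p^{\,t}=\sum_{u<t}w_i^u+d^t\in V_t$. Let $\cP_i$ be the closed convex hull of these points. It is bounded and contains their limit $p_i^\star$. Define
\[
\varphi_i(x)=\sup_{p\in\cP_i}\Big\{\dotp{p,x-q_i^\star}-\frac{\beta_i}2\norm p^2\Big\}.
\]
This function is finite, convex, and continuous. If $\beta_i>0$, it is the conjugate of a $\beta_i$-strongly convex function. So $\varphi_i\in\cF_{0,\kappa_i}$. Since $x^\star-q_i^\star=\beta_ip_i^\star$, the supremum at $x^\star$ is attained at $p_i^\star$. Hence $p_i^\star\in\partial\varphi_i(x^\star)$, and $x^\star$ solves the resulting problem.

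To interpret \eqref{eq:sep}, put
\[
\nu_i=\dotp{d^i-w_i^i,d^i},\qquad\pi_i=\dotp{\hat p^{\,n+i}-\hat p^{\,i},q_i^\star}.
\]
The coefficient of $s_i$ in \eqref{eq:sep} is $\nu_i$. The component of $q_i^\star$ in $E_u$ is $-(Mw^u)_i$. Therefore $-\rho^2$ times the coefficient of $\lambda_i$ is
\begin{align*}
&\sum_{u=i+1}^n\dotp{w_i^u,q_i^\star}+\rho^2\sum_{u=1}^i\dotp{w_i^u,q_i^\star}+(1-\rho^2)\dotp{w_i^i-d^i,q_i^\star}\\
&\qquad=\Big\langle\sum_{u=i}^{n+i-1}w_i^u+d^{n+i}-d^i,\ q_i^\star\Big\rangle=\pi_i.
\end{align*}
Thus \eqref{eq:sep} says that $\sum_i(s_i\nu_i-\rho^{-2}\lambda_i\pi_i)\le0$ on $\cC_\rho$. It follows that
\begin{equation}\label{eq:dual}
\sigma\nu_i\le\pi_i\quad\text{for all }\sigma\in[0,\beta_i]\text{ if }i\in G,\text{ and for all }\sigma\ge0\text{ if }i\notin G.
\end{equation}
In particular, $\pi_i\ge0$.

\medskip\noindent\emph{Step 6: each call reveals at most one block.}
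Consider a call to $i$ at time $t=kn+i$ with query $y\in V_{t-1}$ and stepsize $\eta$, where $\eta=0$ denotes a gradient call. Then $\gamma=\beta_i+\eta>0$. Let $p$ maximize
\[
\dotp{p,y-q_i^\star}-\frac\gamma2\norm p^2
\]
over $\cP_i$. The optimality condition gives $p\in\partial\varphi_i(y-\eta p)$. So the call returns $p$ if it is a gradient call and $y-\eta p$ otherwise. We show that $p\in V_t$.

Let $p'$ maximize the same function over the convex hull of the points $\hat p^{\,u}$ with $u\le t$ and $u\equiv i$. Then $p'\in V_{t-1}+\vartheta d^t$ for some $\vartheta\in[0,1]$. The gradient $\zeta=y-q_i^\star-\gamma p'$ satisfies $\dotp{\hat p^{\,u}-p',\zeta}\le0$ for these $u$.

Now let $u>t$ with $u\equiv i$. The vector $\hat p^{\,u}-\hat p^{\,t}$ is orthogonal to $V_{t-1}$, and its component in $E_t$ is $w_i^t-d^t$. Its inner product with $q_i^\star$ is a finite sum $(\rho^{2k}+\rho^{2k+2}+\cdots)\pi_i\ge\rho^{2k}\pi_i$. By \eqref{eq:dual},
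\[
\dotp{\hat p^{\,u}-\hat p^{\,t},\zeta}\le\rho^{2k}(\gamma\vartheta\nu_i-\pi_i)\le0.
\]
So $\dotp{\hat p^{\,u}-p',\zeta}\le0$ for all $u\equiv i$. Hence $p'$ is optimal over $\cP_i$, and $p=p'\in V_t$.

\medskip\noindent\emph{Step 7: arbitrary cyclic methods.}
Let $\dim\cH=\infty$ and fix a cyclic method. We run it on the functions $\varphi_i\circ U^*\in\cF_{0,\kappa_i}$, where the linear isometry $U\colon\cH_0\to\cH$ is built during the run.

Once the $t$th query $y_t$ has been chosen, define $U$ on $E_t$ so that $UE_t$ is orthogonal to $UV_{t-1}$, to $y_1,\dots,y_t$, and to all outputs so far. Every continuation of this construction gives the same vector $U^*y_t\in V_{t-1}$. Let $p\in V_t$ be the corresponding vector of Step 6. The answer is $Up$ or $y_t-\eta Up$, together with the value $\varphi_i(U^*y_t-\eta p)$. It depends only on the restriction of $U$ to $V_t$, so the run is consistent with the final $U$.

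The resulting problem has minimizer $Ux^\star$, and its value of $R$ does not depend on the method. The output $x^k$ is orthogonal to $UE_t$ for all $t>kn$. By \eqref{eq:tail}, $\norm{x^k-Ux^\star}\ge\rho^k$. This proves (L).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dys}]
Rotating the order of the calls only relabels and rescales the forms $\Phi_i$. Conditions \eqref{eq:I} and \eqref{eq:II} are preserved by exchanging $f$ and $g$ and negating the unknowns. So it suffices to treat the order $(g,h,f)$.

By \eqref{eq:ends} and Lemma~\ref{lem:step}, $\rho$ is admissible exactly when $\Phi_2\succeq0$ and $Q_{\lambda^3}\succeq0$ for some $\lambda>0$ and some permitted $s_2$. Scale $\lambda$ so that the number $m$ in Lemma~\ref{lem:scalar}(b) is zero, and write
\[
\lambda^1=(e^{2a_g},e^{2a_h-\tau},e^{2a_f}),\qquad
\lambda^3=(e^{2a_g},e^{2a_h+\tau},e^{2a_f+2\tau}).
\]
By Lemma~\ref{lem:scalar}, the two requirements become \eqref{eq:I}, with $\psi_c$ in place of $\psi$ for some $c\in[\rho/2,1)$, and \eqref{eq:II}.

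\medskip\noindent\emph{Reduction to $c=\rho/2$.}
Put $m_f=m-\tau/2$, $m_g=m+\tau/2$, and $m_h=m$. The two left-hand sides are nondecreasing in $\abs{a_j}$ and in $\abs{a_j-m_j}$, respectively. Projecting $m$ onto $[-\tau/2,\tau/2]$ replaces each $m_j$ with a number $m_j'$ satisfying
\[
\abs{m_j'}\le\abs{m_j}\le\abs{a_j}+\abs{a_j-m_j}.
\]
We can therefore choose $a_j'$ between $0$ and $m_j'$ with $\abs{a_j'}\le\abs{a_j}$ and $\abs{a_j'-m_j'}\le\abs{a_j-m_j}$. Hence we may assume that
\begin{equation}\label{eq:clip}
\abs m\le\tau/2,\qquad\text{and each }a_j\text{ lies between }0\text{ and }m_j.
\end{equation}
Then $\abs{a_h}\le\tau/2$, so $\sinh(\tau/2)\cosh a_h\ge\cosh(\tau/2)\abs{\sinh a_h}$. This makes $\psi_c(a_h)$ nondecreasing in $c\in[0,1)$, and we may take $c=\rho/2$. The formula for $\rho_\star$ now follows from Theorem~\ref{thm:general}.

\medskip\noindent\emph{Ordinary calls suffice.}
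We first arrange that $a_f\le a_h\le a_g$. By symmetry, assume $m\le0$, so that $a_h\le0\le a_g$. Since $m_f\ne0$, we have $\kappa_f<\infty$. If $a_h<a_f$, decrease $a_f$ at speed $\beta_f$ and increase $a_h$ at speed $\beta_h$ until they meet. The left-hand sides of \eqref{eq:I} and \eqref{eq:II} have derivatives
\[
\frac{4\sinh2a_h}{\rho(4-\rho^2)}-\sinh2a_f,\qquad
\sinh2(a_h-m)-\sinh2\big(a_f-m+\tfrac\tau2\big).
\]
Both are nonpositive while $a_h\le a_f\le0$. The motion also preserves \eqref{eq:clip}. Thus we may assume that $a_h-a_f$ and $a_g-a_h$ lie in $[0,\tau]$.

In Lemma~\ref{lem:step}, the relevant difference $\theta_j-\theta_l$ is, up to sign, $a_f-a_h+\tau/2$ for the call to $g$ and $a_h-a_g+\tau/2$ for the call to $f$. Both have modulus at most $\tau/2$. Using $\kappa_h\psi(0)\le1$, we get
\[
v\le\kappa_h\sinh^2\frac\tau2=\kappa_h\psi(0)\,\frac{2-\rho}4<\frac12.
\]
Hence $\eta_f,\eta_g\in(0,1)$, and both calls are ordinary.

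\medskip\noindent\emph{The threshold.}
The inequality $\kappa_h\psi(0)\le1$ is equivalent to $\rho\ge\rho_h$. At $\rho=\rho_h$, condition \eqref{eq:I} holds exactly when $a_f=a_g=a_h=0$, and $\kappa_h\sinh^2(\tau/2)=(2-\rho_h)/4$. For finite $\kappa_f,\kappa_g$, Fact~\ref{fact:lagrange} turns \eqref{eq:II} into
\[
\kappa_f\kappa_g\sinh^2\tau+\frac{2-\rho_h}4(\kappa_f+\kappa_g)\le1+\kappa_f+\kappa_g+\kappa_h,
\]
which is \eqref{eq:free}. If $\kappa_g=\infty$, then $m=-\tau/2$, and \eqref{eq:II} reads $\kappa_f\sinh^2\tau\le(2+\rho_h)/4$. This is again \eqref{eq:free}. The case $\kappa_f=\infty$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Index calls by $t\in\mathbb Z$ and extend $\kappa_t$ periodically. Parametrize $\lambda$ so that call $t$ raises the weight of its function from $e^{2a_t-\tau}$ to $e^{2a_t+\tau}$. The sequences below satisfy $a_{t+n}=a_t+\tau$ and $m_{t+n}=m_t+\tau$.

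(a) By Lemmas~\ref{lem:step} and~\ref{lem:scalar}(a), $e^{-\tau}$ is admissible if and only if some such sequences satisfy
\[
F_t:=\sum_{u=t-n+1}^t\kappa_u\cosh(2a_u+\tau-2m_t)\le2+K\qquad\text{for all }t.
\]
The left-hand side of \eqref{eq:prox} has slope $K/(2+K)<1$ at $0$ and is $n\tau+O(1)$ at infinity. So a positive root exists. Fix any such root $\tau$, and denote the summands of \eqref{eq:prox} by $\sigma_t$, extended periodically. Choose
\[
m_t-m_{t-1}=\sigma_t,\qquad 2a_t=m_{t-1}+m_t.
\]
Then $2\kappa_ue^{\pm2a_u}\sinh\tau=\pm(2+K)(e^{\pm2m_u}-e^{\pm2m_{u-1}})$. Summing over $u$ gives
\begin{equation}\label{eq:telescope}
\sum_{u=t-n+1}^t\kappa_ue^{\pm(2a_u+\tau-2m_t)}=2+K
\end{equation}
for both signs. Hence $F_t=2+K$ and $\partial F_t/\partial m_t=0$. In particular, $e^{-\tau}$ is admissible.

Let $\omega_t=\tanh\sigma_t+\tanh\sigma_{t+1}>0$, and consider the convex function $F=\sum_{t=1}^n\omega_tF_t$ of $a_1,\dots,a_n,m_1,\dots,m_n$. At the chosen point, for every real $\chi$,
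\[
\omega_t\sinh(\chi-2m_t)=\frac{\cosh(\chi-2a_t)}{\cosh\sigma_t}-\frac{\cosh(\chi-2a_{t+1})}{\cosh\sigma_{t+1}}.
\]
Taking $\chi=2a_u+\tau$, we obtain
\[
\frac{\partial F}{\partial a_u}=2\kappa_u\sum_{t=u}^{u+n-1}\omega_t\sinh(\chi-2m_t)
=2\kappa_u\frac{\cosh\tau-\cosh(-\tau)}{\cosh\sigma_u}=0.
\]
So this point minimizes $F$, and no point has $F_t<2+K$ for all $t$.

Suppose $e^{-\tau'}$ were admissible for some $\tau'>\tau$. Multiplying its sequences by $\tau/\tau'$ would give $F_t\le K+2\tau/\tau'<2+K$ by convexity, which is impossible. Thus $\rho_\star=e^{-\tau}$. This also proves that the root is unique.

To find the stepsizes, put $w_j=\kappa_j(e^{2m_{i-1}}/\lambda_j^{i-1}-1)$. By \eqref{eq:telescope}, $\sum_jw_j=2$ and $Q_{\lambda^{i-1}}(w)=0$. Then \eqref{eq:min} forces $(Mw)_i=\gamma_iw_i$, so
\[
\eta_i=\frac2{w_i}=\frac2{\kappa_i(e^{\tau-\sigma_i}-1)}.
\]
If all pairs $(\mu_i,L_i)$ are equal, then $w_i$ is strictly the largest entry of $w$. Hence $\eta_i<n=\mu/\mu_i$, and the calls are ordinary.

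(b) Here $\kappa_i=K/n$. By Lemma~\ref{lem:scalar}(b), admissibility means that, for some sequences and some $c_t\in[\rho/2,1)$,
\[
\psi_{c_t}(a_t-m_t)+\sum_{j=1}^{n-1}\sinh^2\big(a_{t-j}+\tfrac\tau2-m_t\big)\le\frac nK\qquad\text{for all }t.
\]
The first term is at least $\psi(0)$. The average of the $j$th argument over $t=1,\dots,n$ is $\chi+\tau/2-j\tau/n$, where $\chi$ does not depend on $j$. Average the inequalities and apply Jensen's inequality. The resulting sum is a convex function of $\chi$, and it is even by the symmetry $j\mapsto n-j$. It is therefore smallest at $\chi=0$. So the left-hand side of \eqref{eq:grad} is at most $n/K$.

Conversely, this condition suffices: take $a_t=m_t=t\tau/n$ and $c_t=\rho/2$. The left-hand side of \eqref{eq:grad} increases strictly from $0$ to $\infty$ with $\tau$, which completes the proof.
\end{proof}

\subsection{Comparison with previous results}

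\paragraph{Comparison with Yi and Ryu \cite{YR}}
Take $\cH=\R$, $f=\mu_fx^2/2$, $g=\mu_gx^2/2$, and $h=\ell x^2/2$. For any stepsize and averaging parameter, DYS multiplies its iterate by $1-\omega(\mu_f+\mu_g+\ell)$, where $\omega>0$ does not depend on $\ell$. Taking $\ell\in\{\mu_h,L_h\}$ shows that no analysis of DYS can give a factor below $\kappa_h/(\kappa_h+2)$. This number is strictly larger than $\rho_h$.

For example, let $\kappa_g=\infty$, $\kappa_h=9999$, and $\kappa_f=7000$. Then \eqref{eq:free} holds and $\rho_\star=0.99$, while every tuning of DYS has a factor above $0.9998$.

The coefficients of \eqref{eq:method} can be simple. For $(\kappa_g,\kappa_h,\kappa_f)=(\infty,3,10/9)$, condition \eqref{eq:free} holds with equality and $\rho_\star=1/2$. In the order $(g,h,f)$, we can take $\lambda=(1,2,4)$ and
\begin{gather*}
(\eta_g,\eta_h,\eta_f)=\big(\tfrac6{13},\tfrac19,\tfrac35\big),\qquad\epsilon_h=\tfrac34,\\
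\xi^g=\big(1,-\tfrac9{26},-\tfrac5{26}\big),\qquad\xi^h=\big(0,\tfrac12,0\big),\qquad\xi^f=(-1,0,1).
\end{gather*}

\paragraph{Comparison with Sadiev, Condat, and Richt\'arik \cite{SCR}}
Suppose all strong convexity lies in $g$, $L_g=\infty$, and the linear operator is the identity. With its best stepsizes, Theorem~2 of \cite{SCR} contracts a Lyapunov function by the factor $\big(1+(\kappa_f+2\kappa_h)^{-1/2}\big)^{-1}$ per iteration. In the first example above, this is about $0.994$. Our Lyapunov function contracts by $\rho_\star^2=0.9801$.

\paragraph{Comparison with two-function methods}
If the proximal operator of $f+g$ is available, the method of \cite{UTDT}, applied after moving all strong convexity into $h$, has rate $\rho_h$. Condition \eqref{eq:free} says exactly when separate calls to $f$ and $g$ do as well. For $L_g=\infty$ it reads
\[
\kappa_f\le\frac{\rho_h(2+\rho_h)}{(2-\rho_h)(1+\rho_h)^2}\,\kappa_h,
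\]
and the coefficient tends to $3/4$ as $\kappa_h\to\infty$.

For two smooth functions with proximal calls, Lemmas~\ref{lem:step} and~\ref{lem:scalar} and Fact~\ref{fact:lagrange} give $\kappa_1\kappa_2\sinh^2(\tau/2)=1+K$ at the optimal rate. Equivalently,
\[
\tanh^2\frac\tau2=\frac{(L_1+L_2)(\mu_1+\mu_2)}{(L_1+\mu_2)(L_2+\mu_1)}.
\]
This is the factor obtained in \cite{BR}, and \eqref{eq:prox} extends it to $n$ functions.

\paragraph{Comparison with Woodworth and Srebro \cite{WS}}
Suppose all terms lie in $\cF_{\mu_0,L_0}$. The results of \cite{WS} identify $\sqrt{L_0/\mu_0}$ as the order, up to logarithms, of the number of passes that deterministic methods need. For cyclic methods, Theorem~\ref{thm:many} supplies the constants. Expanding \eqref{eq:prox} and \eqref{eq:grad} for fixed $n$ as $L_0/\mu_0\to\infty$ gives
\[
\log\frac1{\rho_\star}\sim\sqrt{\frac{12n^2}{n^2-1}\,\frac{\mu_0}{L_0}}\quad\text{(proximal)},\qquad
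\log\frac1{\rho_\star}\sim\sqrt{\frac{12n^2}{n^2+9n+2}\,\frac{\mu_0}{L_0}}\quad\text{(gradient)}.
\]
The triple momentum method with full gradients has exponent asymptotic to $\sqrt{\mu_0/L_0}$ per pass. Cyclic incremental access therefore improves the exponent by a factor that tends to $\sqrt{12}$ as $n$ grows.

\section{Discussion and conclusion}
The forms $\Phi_i$ determine both the best method and the hardest problem. When they can be made nonnegative, completing a square gives method \eqref{eq:method}. When they cannot, a separating functional gives the vertices of the sets $\cP_i$, and through them functions that reveal one block of the solution per call. Since $M$ is diagonal plus rank one, the matrix inequalities reduce to scalar ones.

The proof also shows which information about the functions matters. At a proximal call we used only the inequality
\[
\dotp{p-p',x-x'}\ge\beta_i\norm{p-p'}^2 .
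\]
It holds for $(\mathbb A-\mu_i\mathbb I)/\mu$ whenever the SRG of $\mathbb A$ lies in that of $\partial\cF_{\mu_i,L_i}$ \cite{RHY}. The upper bound therefore remains valid if the subdifferentials accessed by proximal calls are replaced with maximal monotone operators from the enlarged classes of \cite{YR}. The lower bound is inherited from the smaller classes, so this enlargement does not change the optimal rate. Function values enter only through \eqref{eq:offbyone}, which lets a gradient call act as a proximal call of stepsize up to $\beta_i\rho^2/(1-\rho^2)$.

Our lower bound concerns deterministic methods that call each function once per round in a fixed order, in infinite dimension. We have not optimized the constant $C$ in (U). The exact rates for adaptive or random orders, for schedules that call cheap oracles more often, and for terms composed with a linear operator are not determined here.

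\end{document}
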